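# The Worst-Case Rate of Self-Scaling Variable Metric Algorithms Without Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oren proved that self-scaling variable metric algorithms with unit steps converge two-step superlinearly on positive definite quadratics. We determine their worst-case rate on these functions. Unless the initial matrix is a multiple of the inverse Hessian, the relative error after $k$ steps from the worst starting point is $(\Theta(1)/k)^{k/4}$, however the two parameters are chosen in $[0,1]$. The known upper bound for the unscaled BFGS method has exponent $k/2$. For parameters prescribed in advance we prove two further results. In three or more variables a single run can have error $k^{-(1/4+o(1))k}$, which is impossible in two variables. For a fixed bound $\kappa>1$ on the condition number, and for $k$ large in terms of $n$ and $\kappa$, the worst error in $n\ge2$ variables is $(\Theta(n)/k)^{k/4}$.

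## 1. Introduction

We consider the minimization of a quadratic function $f$ of $n$ variables with positive definite Hessian $H$ and minimum point $x^0$. A variable metric method without line search sets

$$x_{k+1}=x_k-D_k\nabla f(x_k),$$

where $D_k$ approximates $H^{-1}$. We write

$$e_k=\|H^{1/2}(x_k-x^0)\|,\qquad R_k=H^{1/2}D_kH^{1/2},$$

and denote the condition number of $R$ by $\kappa(R)$.

The self-scaling methods of Oren and Luenberger [7] multiply $D_k$ by a scalar before each update, so that $\kappa(R_k)$ cannot increase. Oren [6] showed that with unit steps they either terminate or satisfy $e_{k+2}/e_k\to0$. His argument bounds the square of this ratio by a multiple of the decrease in $\operatorname{Tr}(R_k)\operatorname{Tr}(R_k^{-1})$. The ratios are therefore square summable, which implies $e_k\le(K/k)^{k/4}e_0$. Since the argument gains a small factor only at every second step, one might expect a better analysis to double the exponent. One might also hope to gain by varying the two parameters of the update, whose effect is left open in [6].

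For the unscaled methods the doubled exponent is known. Rodomanov and Nesterov [9, Theorem 4.2] proved that if the spectrum of $R_0$ lies in $[1/\kappa,1]$, then unit-step BFGS satisfies

$$e_k\le\sqrt\kappa\,\bigl[2(\kappa^{n/k}-1)\bigr]^{k/2}e_0 .\tag{1}$$

The closest negative result on self-scaling is that of Nocedal and Yuan [5]. In their example, the step sizes needed for superlinear convergence approach $2$ and $1/2$ alternately. This does not determine how fast the unit-step iteration converges. Yuan [10] and Liu, Li and Wen [4] bound the Q-order of unscaled methods, using exact line searches and specially constructed nonquadratic functions. On a quadratic with unit steps, only the finitely many entries of $x_0$ and $R_0$ are available to control an infinite run.

We show that the rate implicit in Oren's argument is the true one, in three senses.

(a) It is attained by the worst starting point for every $H$, every $D_0$ not proportional to $H^{-1}$, and every choice of the parameters in $[0,1]$ (Theorem 2).

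(b) Each individual run satisfies $e_k\le(o(1)/k)^{k/4}e_0$. For prescribed parameters and $n\ge3$, the $o(1)$ can tend to zero arbitrarily slowly, even with $R_0$ arbitrarily close to $I$ (Theorem 3).

(c) For prescribed parameters and a fixed bound on $\kappa(R_0)$, the best constant $K$, as $k\to\infty$, is of exact order $n$ (Theorem 4).

The reduction of a two-variable unit-step method to a scalar recursion goes back to Powell [8]; see also [2]. The way we join pieces of runs in Section 4 is an elementary form of the method of covering relations [11].

## 2. The Algorithm in Scaled Form

We drop the index $k$ where possible and mark the next iterate by $+$. A prime denotes transposition. The algorithm of [6] is the following.

*Algorithm 1.* Start from $x_0$ and a positive definite $D_0$. While $x\ne x^0$, repeat these steps.

*Step 1.* Put $s=-D\nabla f(x)$, $x^+=x+s$ and $y=\nabla f(x^+)-\nabla f(x)$.

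*Step 2.* Select $\theta,\varphi\in[0,1]$ and put

$$\gamma=\varphi\frac{s'D^{-1}s}{s'y}+(1-\varphi)\frac{s'y}{y'Dy},\qquad w=\frac{s}{s'y}-\frac{Dy}{y'Dy}.$$

*Step 3.* Put

$$D^+=\gamma\Bigl(D-\frac{Dyy'D}{y'Dy}+\theta\,(y'Dy)\,ww'\Bigr)+\frac{ss'}{s'y}.$$

We call the parameters *prescribed* if the sequences $\{\theta_k\}$ and $\{\varphi_k\}$ are fixed before the initial data are chosen. This includes all constant choices.

It is convenient to separate the scaling from the matrix. Define

$$\lambda_0=1,\quad \lambda^+=\lambda/\gamma,\quad M=\lambda R,\quad \xi=H^{1/2}(x-x^0),\quad v=M\xi,\quad z=v/\|v\| .$$

We call $\lambda$ the *scale*. Relative to $z$ and its orthogonal complement, write

$$M=\begin{pmatrix}a&b'\\ b&C\end{pmatrix},\qquad \hat a=a-b'C^{-1}b=\frac1{z'M^{-1}z},\qquad \omega=\theta+(1-\theta)\frac{\hat a}{a}.$$

**Proposition 1.** *In these coordinates,*

$$\frac1{\lambda^+}=\frac\varphi{\hat a}+\frac{1-\varphi}{a},\qquad M^+=\begin{pmatrix}\lambda^+&0\\0&C-(1-\theta)bb'/a\end{pmatrix},\tag{2}$$

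$$v^+=\|v\|\begin{pmatrix}\lambda^+(1/\hat a-1/\lambda)\\-\omega b/\hat a\end{pmatrix}.\tag{3}$$

*The eigenvalues of $M^+$ lie between the extreme eigenvalues of $M$.*

*Proof.* The vector $H^{1/2}s=H^{-1/2}y$ equals $-v/\lambda$. Substitution in Steps 2 and 3 gives (2). Also,

$$\xi=\frac{\|v\|}{\hat a}\begin{pmatrix}1\\-C^{-1}b\end{pmatrix},\qquad \xi^+=\xi-\frac{\|v\|}{\lambda}z,\tag{4}$$

and multiplication by $M^+$ gives (3). Finally, $\hat a\le\lambda^+\le a$. The lower block of $M^+$ lies between $C$, which is a compression of $M$, and $C-bb'/a$, which is the inverse of a compression of $M^{-1}$. ∎

In particular, $e_k/e_0$ and $\|v_k\|/\|v_0\|$ agree to within a factor $\kappa(R_0)$. If $v$ lies in an invariant subspace of $M$, the run stays in that subspace and does not depend on the rest of $M$.

## 3. The Rate on a Given Quadratic

The upper bound is essentially Oren's. We include a short proof that gives a constant linear in $n$. It uses the Frobenius norm, as in [1], and the averaging of successive ratios, as in [9].

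**Theorem 1.** *Let $\kappa=\kappa(R_0)$. For any choice of parameters and any even $k\ge2$,*

$$e_k\le\Bigl(\frac{n(\kappa-1)^3(\kappa+1)}{k}\Bigr)^{k/4}e_0,\qquad e_{k+1}\le(\kappa-1)e_k .$$

*Moreover, $k(e_k/e_0)^{4/k}\to0$ along every run.*

*Proof.* Let $m$ be the least eigenvalue of $R_0$. The matrix $I-M^+/\lambda^+$ has norm at most $\kappa-1$, annihilates $z$, and maps $\xi^+$ to $\xi^{++}$. This gives the second inequality and, by (4),

$$e_{j+2}\le(\kappa-1)\|b_j\|\,e_j/m .$$

By (2), $\|M^+\|_F^2\le\|M\|_F^2-2\|b\|^2$. Hence $\sum\|b_j\|^2\le nm^2(\kappa^2-1)/2$. The inequality of the arithmetic and geometric means gives the first bound. Applied to a tail of the series, it gives the last assertion. ∎

For the lower bounds we need scalar formulae. Let $n=3$ and $k\ge1$. By (2) there is an orthonormal basis in which

$$M=\begin{pmatrix}\lambda&0&0\\0&c&d\\0&d&g\end{pmatrix},\qquad z=(\sqrt p,\sqrt q,0)',\qquad p+q=1 .\tag{5}$$

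Put

$$\Delta=c-\lambda,\quad \Gamma=g-\lambda,\quad E=d^2,\quad \hat c=c-E/g,\quad \hat\Delta=\hat c-\lambda,$$

$$N=p\Delta^2+E,\qquad Q=\Delta\Gamma-E,\qquad J=E(\Gamma+p\Delta)/N .$$

**Proposition 2.** *If $qN>0$, the next state, written in the form (5), satisfies*

$$\lambda^+=\lambda+q\Delta+O(qN),\quad c^+=\lambda+p\Delta+J+O(qN),\quad g^+=g-J=\lambda+\frac{p\Delta Q}{N},\tag{6}$$

$$E^+=\frac{pEQ^2}{N^2},\qquad Q^+=pQ-q\Delta\Gamma+q(q-p)\Delta^2+O(qN\|M-\lambda I\|),\tag{7}$$

$$\frac{p^+}{q^+}=\frac{q\hat\Delta^2}{\chi^2N},\qquad\text{where }\ \chi=\frac{\omega\lambda\hat c}{\hat a\lambda^+},\tag{8}$$

$$\frac{\|v^+\|}{\|v\|}=\frac{\omega}{\hat a}\sqrt{qN/q^+}.\tag{9}$$

*The implied constants depend only on bounds for the spectrum of $M$.*

*Proof.* We have $a=\lambda+q\Delta$ and $1/\hat a=p/\lambda+q/\hat c$. In the basis $(-\sqrt q,\sqrt p,0)'$, $(0,0,1)'$ of $z^\perp$,

$$b=\sqrt q\begin{pmatrix}\sqrt p\,\Delta\\ d\end{pmatrix},\qquad C-\lambda I=\begin{pmatrix}p\Delta&\sqrt p\,d\\ \sqrt p\,d&\Gamma\end{pmatrix}.$$

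Thus $\|b\|^2=qN$ and $\lambda^+=a+O(qN)$. By (3), the new basis consists, up to signs, of $z$, $b/\|b\|$ and $(d,-\sqrt p\,\Delta)'/\sqrt N$. Evaluating $C$ on the last two vectors gives $g^+$ and $E^+$. The matrix $C-\lambda I$ has trace $p\Delta+\Gamma$ and determinant $pQ$, which gives $c^+$ and $Q^+$. Since $1/\hat a-1/\lambda=-q\hat\Delta/(\lambda\hat c)$, formula (3) gives (8) and (9). ∎

The two-variable case is $E=0$. There $\hat a=\lambda c/(\lambda+p\Delta)$ and $\omega=c^+/(\lambda+p\Delta)$. With $r=q/p$ we obtain

$$r\,r^+=(c^+/\lambda^+)^2,\qquad \Delta^+=(p-q)\Delta+O(pq\Delta^2).\tag{10}$$

**Theorem 2.** *Suppose that $D_0$ is not a multiple of $H^{-1}$. There is a constant $K$, depending only on $R_0$, with the following property. For each $k\ge1$ there is an $x_0\ne x^0$ such that, for every choice of the parameters,*

$$e_k\ge(Kk)^{-k/4}e_0 .$$

*Proof.* Choose distinct eigenvalues $\mu,\bar\mu$ of $R_0$ with $\mu\ne1$. In a corresponding invariant plane take $v_0=(1,t)'$ with $t>0$ small. Let $\asymp$ denote equality up to factors depending on $R_0$. By (2), (3) and (10),

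$$\|v_1\|\asymp1,\qquad|\Delta_1|\asymp1,\qquad r_1\asymp t^2,\qquad r_2\asymp t^{-2}.$$

Suppose that $r_j$ is large. Then $r_{j+1}\asymp1/r_j$. By (6), step $j$ interchanges $\lambda$ and $c$, and step $j+1$ preserves them, in both cases up to $O(|\Delta_j|/r_j)$. Therefore (10) gives

$$r_{j+2}/r_j=1+O(|\Delta_j|/r_j),\tag{11}$$

and each of the two steps multiplies $|\Delta|$ by $1+O(1/r_j)$.

Take $t^2$ to be a sufficiently small multiple of $1/k$. Then for $1\le j\le k$ we have $|\Delta_j|\asymp1$, with $q_j\asymp1/k$ for odd $j$ and $p_j\asymp1/k$ for even $j$. By (9), the odd steps multiply $\|v\|$ by a factor $\asymp k^{-1/2}$ and the even steps by a factor $\asymp1$. ∎

The starting point in Theorem 2 depends on $k$. In two variables this cannot be avoided.

**Proposition 3.** *If $n=2$, every run satisfies $e_k=O(\exp(-\alpha k^2))$ for some $\alpha>0$ depending on the run.*

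*Proof.* Assume that the run does not terminate, so that $pq\Delta\neq0$ for $k\ge1$. Put $\ell_k=\log(c_k/\lambda_k)$. By Proposition 1, $|\ell_k|$ is nonincreasing. By (10),

$$\log(r_{k+2}/r_k)=2(\ell_{k+2}-\ell_{k+1}),$$

which is bounded. When $r_k$ exceeds a fixed threshold, $r_{k+1}$ is so small that $\ell_{k+1}$ and $\ell_{k+2}$ have the same sign. The right side is then at most $2(|\ell_{k+1}|-|\ell_{k+2}|)$, and these terms are summable. Hence $r_k$ is bounded above, and by (10) it is also bounded away from zero.

By (2), each of $\lambda^+$ and $c^+$ lies between a harmonic and an arithmetic mean of $\lambda$ and $c$, with weights $p,q$ or $q,p$. So $|\Delta_k|$ decreases geometrically. The result follows from $e_{k+1}\le|\Delta_k|e_k/\lambda_k$. ∎

## 4. A Single Slow Run in Three Variables

In the plane, a small value $\rho$ of $\min(p,q)$ produces about $1/\rho$ slow steps, and $\rho$ changes little. To repeat the slow behavior on longer time scales, we must reduce $\rho$ from time to time. The third variable makes this possible.

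Our run consists of almost planar *segments*, alternately long and short. During each segment the coupling $E$ grows from a negligible size until it matters. A *junction* of three steps then makes it negligible again and leaves a new value of $\rho$. We first construct the pieces separately and then show that they can be matched.

Throughout this section the parameters are prescribed and $u>0$ is small. A quantity is $o(1)$ if it is as small as we please, uniformly in the other data, when $u$ is small enough and the segments are long enough in terms of $u$. We write $A\sim B$ for $A=(1+o(1))B$. Constants in $O$ and $\gtrsim$ are absolute unless stated otherwise.

A segment has an odd length $L$ and starts from a state (5) with

$$\lambda_0=1+O(u),\qquad 0<|\Delta_0|=\delta\le u,\qquad q_0=\rho,\qquad \Gamma_0=(1+\zeta\rho)\Delta_0,$$

where $u/L\le\rho\le6u$ and $-\tfrac12\le\zeta\le2$. Indices are counted from the start of the segment. We are also given *levels* $w_0,\dots,w_L$, with

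$$0\le w_k\le u^22^{k-L}\qquad(k<L).\tag{12}$$

At index $k$ we *assign*

$$E_k=h_kp_k\Delta_k^2,\qquad h_k=w_k|\Delta_k|/\delta,$$

and compute the next $\lambda,c,g,q$ by an exact step of the algorithm. By (7), that step would produce $E^+=h(\Gamma-ph\Delta)^2/(1+h)^2$. So the segment is part of a true run precisely when $w_{k+1}=m_kw_k$ for $k<L$, where

$$m_k=\frac{|\Delta_k|\,(\Gamma_k-p_kh_k\Delta_k)^2}{(1+h_k)^2\,p_{k+1}|\Delta_{k+1}|^3}.\tag{13}$$

**Proposition 4.** *For all levels satisfying (12) and all $0\le k\le L$, the following hold.*

1. *$q_k\sim\rho$ for even $k$, and $p_k\sim\rho$ for odd $k$.*
2. *$\Delta_k=\pm\Delta_0\exp(-2\rho k(1+o(1)))$, with the plus sign exactly when $k\equiv0,1\pmod 4$.*
3. *$\Gamma_k=\tfrac12\Delta_k+\Delta_0\bigl(\tfrac12+\zeta\rho+o(1)\min(\rho k,1)\bigr)$.*
4. *If $k<L$, the geometric mean of $m_k,\dots,m_{L-1}$ is $\gtrsim u^2\sqrt L$.*

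*Proof.* For $k\ge1$ we have

$$\sum_{j<k}w_j\le u^22^{k-L}\le2u^2k/L\le2u\min(\rho k,1).\tag{14}$$

We argue by induction. Assume that, up to the current index, statement 1 holds within a factor 2 and $|\Gamma|\le2\delta$. Then $J=O(w|\Delta|)$ and $qN=O(\rho\Delta^2)$. By (6),

$$\Delta^+=(p-q)\Delta+O((\rho\delta+w)|\Delta|),\tag{15}$$

while $g$ and $(\lambda+c)/2$ change by $O((\rho\delta+w)|\Delta|)$. It follows that $|\Delta_j|\le\delta e^{-\rho j/2}$ and $\sum\rho|\Delta_j|=O(\delta)$. Summing the changes in $g$ and $(\lambda+c)/2$ with the help of (14) proves statement 3.

By (8), $r\,r^+=\chi^2(1+O(w))$, and $\chi\sim1$. Let $j$ be odd. Up to factors $1+O(\rho|\Delta_j|+w_j+w_{j+1})$, we have

$$\chi_j=\lambda_j/c_j=c_{j+1}/\lambda_{j+1}=\chi_{j+1}.$$

So $r_{j+2}/r_j$ is such a factor too. The product of these factors is $1+O(u)$. This proves statement 1 and closes the induction. Statement 2 now follows from (14) and (15).

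Statements 2 and 3 give $|\Gamma_j|\ge\delta/3$ for $j\equiv0,1\pmod4$. For the other $j$ we have $j\ge2$, and hence $\zeta\rho\ge-\frac14\min(\rho j,1)$. Also $(1-e^{-2x})/2\ge0.4\min(x,1)$ for $x\ge0$. Together with (12) and (14), these facts give, for every $j<L$,

$$|\Gamma_j-p_jh_j\Delta_j|\gtrsim\delta\min(\rho(j+1),1)\ge\delta u(j+1)/L .$$

Thus

$$m_j\gtrsim u^2\Bigl(\frac{j+1}{L}\Bigr)^2\frac{e^{3\rho j}}{p_{j+1}}.$$

On the range $k\le j\le L-1$, the geometric mean of $(j+1)/L$ is at least $1/e$, and the mean of $j$ is at least $(L-1)/2$. At least half of these $j$ are even and have $p_{j+1}\sim\rho$. The geometric mean of the $m_j$ is therefore $\gtrsim u^2e^{\rho L}\rho^{-1/2}\ge u^2\sqrt L$. ∎

At a junction we choose $h_L$, and hence $w_L$, in terms of a number $t\in[\frac34,\frac54]$. We then take three exact steps. The resulting state defines new values $\tilde\delta,\tilde\rho,\tilde\zeta$ and a new initial level $E/(p\Delta^2)$. Each occurrence of $\bar t$ below denotes a quantity $1-t+o(1)$.

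**Proposition 5 (after a long segment).** *Let $L\equiv1\pmod4$ and $\nu=\rho L\in[u,4u]$. Put $1+h_L=1/(\nu t)$. Then $0<w_L=O(1/u)$ and*

$$\tilde\delta\sim\delta,\qquad\tilde\rho\sim\nu/t,\qquad\tilde\zeta=\bar t .$$

*The new level is $Z^2$, where $Z=\nu\bar t/\sqrt{Lt}$ depends continuously on the data. In all three steps, $qN\gtrsim u\delta^2/L$.*

*Proof.* Unindexed symbols refer to index $L$, and subscripts $1,2,3$ to the next three states. Proposition 4 gives $|\Delta|\sim\delta$, $\Gamma-\Delta\sim\nu\Delta$ and $p\sim\nu/L$. Also $J=(\Gamma+p\Delta)(1-\nu t)$. Note that $1/L$ is negligible compared with any power of $u$. By (6)–(8),

$$\Delta_1=\nu\bar t\Delta,\qquad\Gamma_1\sim-\Delta,\qquad E_1\sim\nu t\Delta^2,\qquad q_1\sim1/(Lt).$$

Hence $N_1\sim E_1$, $Q_1=\Delta_1\Gamma_1-E_1\sim-\nu\Delta^2$ and $\hat\Delta_1=\nu\bar t\Delta$. The second step gives

$$\Delta_2\sim-\Delta,\qquad\Gamma_2=-\nu\bar t\Delta/t,\qquad E_2\sim\nu\Delta^2/t,\qquad p_2\sim q_1\hat\Delta_1^2/E_1=O(\nu/L).$$

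Hence $N_2\sim E_2$, $Q_2\sim-\nu\Delta^2$ and $J_2=\Gamma_2+O(\delta/L)$. The third step gives

$$\Delta_3\sim\Delta,\qquad\Gamma_3-\Delta_3=\nu\bar t\Delta/t,\qquad q_3\sim\nu/t,\qquad E_3\sim q_1\hat\Delta_1^2 .$$

By (7) and (8), $E_3$ is exactly $\hat\Delta_1^2$ times a positive continuous function. Let $Z$ be the square root of the new level that has the sign of $\hat\Delta_1/\Delta$. All the assertions can now be read from these formulae. ∎

**Proposition 6 (after a short segment).** *Let $L\equiv3\pmod4$ and $\rho\in[u/2,6u]$. Put $\tau=-\Delta_L/\Gamma_L$ and $h_L=t\tau/\rho$. Then $\tau=\exp(-2\rho L(1+o(1)))$, $0<w_L=O(1/u)$, and*

$$\tilde\delta\sim\delta/2,\qquad\tilde\rho\sim t\tau,\qquad\tilde\zeta=2-1/t+o(1).$$

*The new level is $Z^2$, where $Z=\sqrt\rho\,\tau\bar t/t$ depends continuously on the data. In all three steps, $qN\gtrsim u\tau^2\delta^2$.*

*Proof.* We index the states as before. By Proposition 4, $|\Gamma|\sim\delta/2$, $p\sim\rho$, and $\Delta$ and $\Gamma$ have opposite signs. This gives the assertions on $\tau$ and $w_L$. Both $\tau$ and $h$ are negligible compared with any power of $u$. By (6)–(8),

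$$\Delta_1\sim\hat\Delta_1\sim h\Gamma,\quad\Gamma_1\sim\Gamma,\quad N_1\sim E_1\sim h\Gamma^2,\quad Q_1\sim\tau\Gamma^2,\quad q_1\sim\rho .$$

The second step gives

$$\Delta_2\sim\Gamma,\qquad E_2\sim\rho\tau\Gamma^2/t,\qquad Q_2=\tau\bar t\,\Gamma^2,\qquad p_2\sim t\tau .$$

Here $Q_1$ and $Q_2$ are computed from (7). It follows that $N_2\sim t\tau\Gamma^2$, $\Gamma_2=(Q_2+E_2)/\Delta_2=\tau\bar t\,\Gamma$ and $J_2=O(\rho\tau\delta)$. The third step gives

$$\Delta_3\sim-\Gamma,\qquad\Gamma_3-\Delta_3=\tau(\bar t-t)\Gamma,\qquad q_3\sim t\tau,\qquad E_3\sim\rho Q_2^2/(t\Gamma)^2 .$$

By (7), $E_3$ is exactly $Q_2^2$ times a positive continuous function. Give $Z$ the sign of $Q_2$. ∎

To match the pieces we use the Poincaré–Miranda theorem [3]. It states that continuous functions $F_1,\dots,F_m$ on a box in $\mathbb R^m$ have a common zero if each $F_i$ is nonpositive on one of the two faces normal to the $i$th axis and nonnegative on the other.

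**Theorem 3.** *Let $n\ge3$, let $H$ be any positive definite matrix, let the parameters be prescribed, and let $\eta>0$.*

1. *There are $x_0\neq x^0$, a matrix $D_0$ with $\|R_0-I\|<\eta$, and a constant $K$ such that*
$$e_k\ge k^{-k/4}\exp\bigl(-Kk\sqrt{\log k}\bigr)\,e_0\qquad\text{for all }k\ge2 .$$
2. *For every positive sequence $\varepsilon_k\to0$, there are $x_0\ne x^0$ and $D_0$ with $\|R_0-I\|<\eta$ such that*
$$e_k\ge(\varepsilon_k/k)^{k/4}e_0\qquad\text{for infinitely many }k .$$

*Proof.* It suffices to treat $n=3$, since $R_0$ can be extended by an identity block. Fix a small $u$. Let $L_1\le L_2\le\cdots$ be integers congruent to 1 modulo 4, with $L_1$ large. Choose $\ell_j\equiv3\pmod4$ with

$$|4u\ell_j-\log L_{j+1}|\le8u .$$

*The pieces.* Stage $j$ begins with a long segment of length $L_j$ and $\rho=\nu_j/L_j$, where $\nu_j\in[u,4u]$. This is followed by the junction of Proposition 5, a short segment of length $\ell_j$, and the junction of Proposition 6.

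The first segment has $\lambda=1$, $\zeta=0$ and a small $\Delta=\delta_1\in(0,u/2]$. Every later segment inherits $\lambda$, $\Delta$ and $\zeta$ from the preceding junction. A short segment also inherits $\rho$.

The values $\delta_j$ at the start of the stages satisfy $\delta_{j+1}\sim\delta_j/2$, and $\lambda$ moves by $O(\delta_j)$ in stage $j$. Propositions 5 and 6 therefore show that all segments have admissible data. This is so for all values of the following unknowns: the levels in (12), the number $t$ of each junction, and the $\nu_j$.

*The matching.* We attach one equation to each unknown.

To a level $w_k$, $k<L$, attach the equation

$$w_km_k\cdots m_{L-1}-w_L=0 .$$

The left side is negative at $w_k=0$. It is positive at $w_k=u^22^{k-L}$, by statement 4 of Proposition 4 and $w_L=O(1/u)$.

To the number $t$ of a junction attach $Z-\sqrt{w_0}=0$, where $w_0$ belongs to the next segment. The left side is negative at $t=\frac54$. It is positive at $t=\frac34$, for the following reasons. After a long segment, $Z\gtrsim u/\sqrt{L_j}$, whereas $w_0\le2^{-\ell_j}\le L_j^{-2}$. In a short segment $\rho\le5.4u$, so that $\tau\ge L_{j+1}^{-3}$. Then $Z\gtrsim\sqrt u\,L_{j+1}^{-3}$, whereas $w_0\le2^{-L_{j+1}}$.

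To $\nu_j$ attach $\tilde\rho-\nu_{j+1}/L_{j+1}=0$, where $\tilde\rho$ is the value at the end of stage $j$. If $\nu_j=u$, the short segment has $\rho\le1.34u$, and so $\tilde\rho\ge L_{j+1}^{-0.7}$. If $\nu_j=4u$, it has $\rho\ge3.1u$, and so $\tilde\rho\le L_{j+1}^{-1.5}$. The left side is positive in the first case and negative in the second.

These sign conditions hold whatever the other unknowns are, and each equation depends continuously on finitely many unknowns. By the Poincaré–Miranda theorem, any finite set of the equations has a solution. Since the product of all the intervals is compact, the whole system has a solution.

At a solution, every assigned quantity equals the one produced by the algorithm. The pieces thus form a true run, and $\|R_0-I\|=O(\delta_1)$ can be made less than $\eta$.

*The rate.* Constants may now depend on $u$ and $\delta_1$. We have $\delta_j\ge3^{-j}\delta_1$. By (9) and Proposition 4, the steps of the $j$th long segment multiply $\|v\|$ alternately by factors of order $\delta_jL_j^{-1/2}$ and $\delta_j$. Its first $i$ steps therefore reduce $\log\|v\|$ by at most

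$$\tfrac14(i+1)\log L_j+O(ij).\tag{16}$$

The remaining $O(\log L_{j+1})$ steps of the stage have $qN\gtrsim\delta_j^2L_{j+1}^{-6}$. Together they reduce $\log\|v\|$ by at most

$$O\bigl((j+\log L_{j+1})\log L_{j+1}\bigr).\tag{17}$$

For statement 1, take $L_j=4^{(j+j_0)^2}+1$ with $j_0$ large. Suppose that $k$ lies between the ends of long segments $j-1$ and $j$. Then $k\ge L_{j-1}$, so $j=O(\sqrt{\log k})$ and $\log L_j\le\log k+O(j)$. Summing (16) and (17) gives $\log(e_0/e_k)\le\frac k4\log k+O(kj)$, as required. The finitely many earlier $k$ are covered by enlarging $K$.

For statement 2, choose the $L_j$ successively. If $L_j$ is large enough compared with its predecessors, then at the end $k$ of long segment $j$,

$$\log(e_0/e_k)\le\tfrac k4\log k+K_1jk,$$

with $K_1$ independent of $j$. It remains to take $L_j$ so large that $\varepsilon_k\le e^{-4K_1j}$ for all $k\ge L_j$. ∎

**Corollary 1.** *The run in statement 1 has $\sum(e_{k+2}/e_k)^\alpha=\infty$ for every $0<\alpha<2$. Given $\sigma\in(0,\frac12)$, if $\eta$ is small enough, every step of the runs in Theorem 3 passes the Goldstein test*

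$$\sigma<\frac{f(x^+)-f(x)}{\nabla f(x)'s}<1-\sigma .$$

*Proof.* Convergence of the series would give $e_k\le(K/k)^{k/(2\alpha)}e_0$ for even $k$, contrary to statement 1. The quotient in the test equals $1-\hat a/(2\lambda)=\frac12+O(\eta)$. ∎

Theorem 3 therefore also applies to the implementation in [6, Section 5], which searches along the line only when this test fails.

## 5. Dependence on the Dimension

We now show that the factor $n$ in Theorem 1 is necessary. The run consists of $\lfloor n/2\rfloor$ slow, almost planar *legs*, and we build it backward in time. We need two ways of reversing steps.

Consider positive definite matrices $M=\operatorname{diag}(\mu,\bar\mu,G)$, where $\mu\ne\bar\mu$ and neither is an eigenvalue of the symmetric block $G$. Every nearby symmetric matrix can be put in this form by an orthogonal change of basis that depends analytically on the matrix. Below, $t$ is a scalar and $w$ is a vector. The scale $\lambda$ is either equal to $\bar\mu$ or is a separate parameter different from $\mu$.

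**Proposition 7.** *For small $t$ and $w$, the following hold.*

1. *One step takes $v\propto(1,t,w)$ to a vector proportional to $(1,\tilde t,\tilde w)$.*
2. *Two steps take $v\propto(1,t,tw)$, $t\neq0$, to a vector proportional to $(\tilde t,1,\tilde w)$.*

*In each case the new scale is the eigenvalue near $\mu$. The induced map of $(\mu,\bar\mu,G,t,w)$ extends analytically to a neighborhood of $t=0$, $w=0$. It is invertible there and preserves the set $w=0$. The second map also preserves $t=0$. These statements are uniform on compact sets of the remaining data.*

*Proof.* At $t=0$, $w=0$ the matrix is unchanged. In case 1, to first order, $b=((\bar\mu-\mu)t,(G-\mu I)w)$. The first component in (3) tends to $1-\mu/\lambda\ne0$. Hence the Jacobian is nonsingular.

In case 2, $v^{++}$ is analytic and vanishes at $t=0$, so $v^{++}/t$ is analytic. By (3), the first component of $v^{++}$ is $O(t^2)$. Applying the formula for $b$ twice shows that at $t=0$ the vector $v^{++}/t$ is a nonzero multiple of

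$$\bigl(0,\ (\bar\mu-\mu)^2,\ (G-\mu I)^2w\bigr).$$

For $w=0$ the run is planar, and (10) gives $|\tilde t|\asymp|t|$. The Jacobian is again nonsingular. ∎

The second way adds a variable. Given a state $(M,z,\lambda)$ and a small $\beta>0$, define its *$\beta$-extension* by

$$M^-=\begin{pmatrix}a&\beta z'\\ \beta z&M+(1-\theta)\beta^2zz'/a\end{pmatrix},\qquad z^-=\begin{pmatrix}1\\0\end{pmatrix},\qquad\lambda^-=\hat a .$$

Here $a=\lambda+O(\beta^2)$ is determined, through the implicit function theorem, by requiring that (2) return the scale $\lambda$. By Proposition 1, one step leads to the matrix $\operatorname{diag}(\lambda,M)$ and the direction $(0,z)$. The added variable takes no further part in the run.

**Theorem 4.** *Let $\kappa>1$ and let the parameters be prescribed. Let $W_k(n,\kappa)$ be the supremum of $e_k/e_0$ over all quadratics in $n$ variables and all initial data with $\kappa(R_0)\le\kappa$. There is a constant $K$, depending only on $\kappa$, such that for every $n\ge2$,*

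$$\frac nK\le\liminf_{k\to\infty}kW_k^{4/k}\le\limsup_{k\to\infty}kW_k^{4/k}\le(\kappa-1)^3(\kappa+1)\,n .$$

*Proof.* The upper bound follows from Theorem 1. For the lower bound, fix a small $u$ depending only on $\kappa$. Put $m=\lfloor n/2\rfloor$ and choose

$$1.01u>u_1>\dots>u_m>u .$$

Let $\varepsilon>0$ be small in terms of $n$ and $u$. Constants in $\asymp$ and $\gtrsim$ may depend on $u$ but not on $n$. Constants in $O(\varepsilon)$ may depend on both. The symbol $o(1)$ refers to taking first $u$ and then $\varepsilon$ small. We extend the parameter sequences arbitrarily to negative indices and work backward from time $k$.

*The legs.* The construction of leg $j$ starts from a state with

$$\lambda=\bar\mu,\qquad v\propto(1,t,w),\qquad|t|\asymp\varepsilon,\qquad w=O(\varepsilon).\tag{18}$$

Denote the smaller of $\mu,\bar\mu$ by $A$ and the larger by $B$. The first leg has two variables and starts with $A=1-\sqrt u$, $B=1$ and $t=\varepsilon$. We shall maintain the following conditions, up to errors that vanish with $\varepsilon$:

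- Each leg starts with $B=1$.
- Each leg ends with $X=1-A\in[0.65\sqrt u,\,1.1\sqrt u]$.
- In leg $j$, every eigenvalue of $G$ lies in $[1-3\sqrt u,\,1-1.2\sqrt u]$ or equals $1+u_i$ for some $i<j$.

Invert the second map of Proposition 7 repeatedly, with $\lambda=\bar\mu$, interchanging the first two coordinates each time. Stop when $B$ reaches $1+u_j$. The conditions above keep $A$ and $B$ away from the spectrum of $G$.

Each inversion multiplies the size of the last block of $v$ by $O(\varepsilon)$. The total effect of this block on $A$, $B$, $\log|t|$ and the spectrum of $G$ is therefore $O(\varepsilon)$. Apart from this, the planar formulae apply. By (6) and (11), each inversion moves $A$ and $B$ outward by $(2+o(1))t^2(B-A)$ and multiplies $|t|$ by $1+O(t^2(B-A))$.

It follows that $|t|\asymp\varepsilon$ throughout the leg, that the leg has $\asymp\varepsilon^{-2}$ steps, and that $A$ decreases by $(1+o(1))u_j$.

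*Passing to the next leg.* After one more inversion if necessary, we may assume that the next inversion has $\mu$ near $A$. Perform it with the scale as a free parameter. Then take a $\beta$-extension, followed by an $\varepsilon$-extension. We claim that the free scale can be chosen so that the final scale $\lambda^-$ is an eigenvalue of the final matrix.

Let $C$ be the lower block of that matrix and $\varepsilon z$ its off-diagonal column. Since $a-\lambda^-=\varepsilon^2z'C^{-1}z$, it is enough to solve

$$z'(C-\lambda^-I)^{-1}z-z'C^{-1}z=0 .\tag{19}$$

In the limit $\varepsilon\to0$, the $\beta$-extension replaces $A$ by the block

$$\begin{pmatrix}a_*&\beta\\ \beta&c_*\end{pmatrix},\qquad c_*=A+(1-\theta)\beta^2/a_*,$$

and $\lambda^-$ tends to $\lambda_*=a_*-\beta^2/c_*$. The left side of (19) tends to

$$\frac{c_*(\lambda_*-c_*)-\beta^2}{\beta^2\lambda_*}.$$

The derivatives of $\lambda_*$ and $c_*$ with respect to the free scale are $1+O(\beta^2)$ and $O(\beta^2)$. So this expression has a simple zero, at which

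$$\lambda_*=c_*+\beta^2/c_*=A+(2-\theta+o(1))\beta^2 .$$

The free scale is at least $\lambda_*$, so it stays away from $A$, as Proposition 7 requires. The eigenvalues of the block are now $\lambda_*\pm\beta\sqrt{\lambda_*/c_*}$. By continuity we can choose $\beta=(1+o(1))X$ so that the larger one equals 1. The smaller one is then $1-(2+o(1))X$. Thus $\lambda_*$ is separated from the spectrum of $C$, and the zero of (19) persists for small $\varepsilon$. This proves the claim.

The new pair $A,B$ consists of the eigenvalues near $\lambda_*$ and $1$. The smaller eigenvalue of the block and the old $B$ join $G$, in agreement with the third condition. The direction $z^-$ is within $O(\varepsilon)$ of the eigenvector for the new $A$. Its component along the eigenvector for the new $B$ has size $(1+o(1))\varepsilon/(\sqrt2\beta)\asymp\varepsilon$. Inverting the first map of Proposition 7, with $\lambda=\bar\mu$, restores (18).

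At the end of the next leg, $X$ has been replaced by

$$X-(2-\theta+o(1))X^2+(1+o(1))u_{j+1}.$$

This change is $O(u)$. It is positive if $X\le0.69\sqrt u$ and negative if $X\ge1.05\sqrt u$. Hence the second condition is maintained as well.

*The rate.* The $m$ legs use $2m\le n$ variables and have $\gtrsim m\varepsilon^{-2}$ steps. For large $k$ we can therefore reach back to time 0 with $\varepsilon^2\asymp n/k$. Take the state at time 0 as the initial data, with $R_0=M/\lambda$, and add an inactive variable if $n$ is odd. All eigenvalues are $1+O(\sqrt u)$, so $\kappa(R_0)\le\kappa$.

By (3) and (9), the run splits into pairs of steps that multiply $\|v\|$ by a factor $\gtrsim\varepsilon$, and single steps (the $\beta$-extensions) with a factor $\gtrsim1$. Time 0 cuts at most one pair. Thus $e_k/e_0\ge K_1^{-k}\varepsilon^{k/2+1}$, with $K_1$ depending only on $u$. This gives the lower bound. ∎

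## 6. Conclusion

On quadratics, the exponent $k/4$ implicit in Oren's theorem is sharp. Varying $\theta$ and $\varphi$ in $[0,1]$ cannot improve it for the worst starting point. For prescribed parameters it is attained by individual runs as soon as $n\ge3$, even with a nearly exact initial matrix and the Goldstein safeguard.

Fix a problem with $R_0$ not a multiple of $I$. To guarantee relative error $\varepsilon$ from all starting points, Algorithm 1 needs

$$(4+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}$$

steps as $\varepsilon\to0$. When $R_0\preceq I$, the bound (1) shows that BFGS needs asymptotically at most half as many. This comparison concerns high accuracy and does not contradict the benefit of scaling in the early iterations.

Two questions remain open. Theorems 3 and 4 do not cover arbitrary adaptive choices of the parameters. We have also not determined the best dependence on $\kappa$ in Theorem 4.
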